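\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Optimal Convergence Rates for Multi-Split Multiple-Set Implicit Convex Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider split feasibility problems whose constraint sets are translated by nonlinear functions of the unknown. When the associated Bregman proximity function is convex, Dey, Gibali and Reich obtained the rate $O(1/k)$ for its values, the rate $O(1/\sqrt{k})$ for its gradient, and linear convergence under quadratic growth. Each of their $k$ iterations evaluates the translation operators and their Jacobians once. Under their smoothness conditions on the data, we construct a norm convergent algorithm that attains $O(1/k^4)$ for both the values and the gradient after $k$ such evaluations. Under quadratic growth, its error is doubly exponentially small in $k$. The algorithm performs several rounds of Bregman projections between evaluations, and both rates are $O(1/m^2)$ in the total number $m$ of these rounds. Thus it needs the same order of projections as the fast gradient method, but only the square root of the number of evaluations. Lower bounds show that no deterministic method improves on the exponent $4$, or on the exponent $2$ for the values. Convexity is required only of the proximity function as a whole.
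\end{abstract}

\section{Introduction}

A feasibility problem is called \emph{split} if some constraints are imposed on linear images of the unknown, and \emph{implicit} if the constraint sets depend on the unknown. The \emph{multi-split multiple-set implicit convex feasibility problem} (MSMS-ICFP) of Censor and Dey \cite{CD} has both features. It asks for $x\in\R^n$ satisfying finitely many inclusions $x\in C_i(x)$ and $A_jx\in Q_h^j(A_jx)$, where the $A_j$ are linear and the operators $C_i,Q_h^j$ have nonempty, closed, and convex values.

As in \cite{DGR}, we take these operators to be of translation type. Listing all the constraints with one index, we write the problem as
\begin{equation}\label{P}
\text{find }x\in\R^n\text{ such that }B_ix\in T_i(B_ix)+\Omega_i,\quad i=1,\dots,N.\tag{MSMS-ICFP}
\end{equation}
Here $B_i:\R^n\to\R^{n_i}$ is the identity or one of the $A_j$, the map $T_i:\R^{n_i}\to\R^{n_i}$ is the \emph{translation operator}, and $\Omega_i\subseteq\R^{n_i}$ is nonempty, closed, and convex. The solution set $\Theta$ is the zero set of the \emph{proximity function}
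\begin{equation}\label{eq:p}
p(x):=\sum_{i=1}^N\alpha_iD_{f_i}\big(P^{f_i}_{T_i(B_ix)+\Omega_i}(B_ix),B_ix\big),
\end{equation}
where $\alpha_i>0$, and $D_{f_i}$ and $P^{f_i}$ are the Bregman distance and projection generated by $f_i$. This is the function $p_{f,g}$ of \cite{CD,DGR}.

Algorithms for \eqref{P} use two kinds of operations, which we count separately.
\begin{itemize}
\item An \emph{evaluation} at $y$ computes $T_i(B_iy)$ and the Jacobian $J_{T_i}(B_iy)$ for all $i$. This is the cost caused by the implicit character of the problem.
\item A \emph{sweep} computes, for each $i$, one Bregman projection onto a given translate of $\Omega_i$. We include in it a bounded number of matrix-vector products and of calls to $f_i,\nabla f_i,\nabla^2f_i$.
\end{itemize}

\subsection{Previous work and motivation}

Projection algorithms for affinely moving sets were analyzed in \cite{CGLS,CD}. Dey, Gibali and Reich \cite{DGR} treated nonlinear translations by applying the gradient method to $p$, at the price of one evaluation and one sweep per iteration. Their main result \cite[Theorems 3.3 and 3.5]{DGR} concerns a convex $p$ with $L$-Lipschitz gradient and $\Theta\neq\varnothing$. It gives convergence to a solution, with $p(x^k)=O(1/k)$ and $\|\nabla p(x^k)\|=O(1/\sqrt k)$. Under quadratic growth with constant $\mu$, it also gives the linear factor $(1-\mu^2/(4L^2))^{1/2}$. In \cite[Theorem 3.8]{DGR} the rate $O(1/k)$ is obtained for a projected variant under smoothness conditions placed directly on $f_i$ and $T_i$. We work under these latter conditions.

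General convex optimization already offers better bounds. Fast gradient methods give $O(1/k^2)$ for the values \cite{N05} and for the gradient \cite{KF,NGGD,LOZ}, and restarts accelerate the linear rate \cite{NNG}. In high dimension the exponent $2$ is optimal if only $p$ and $\nabla p$ are observed \cite{Nem}. For second-order methods the optimal exponent is $7/2$ \cite{MS,ASS}. They require a Lipschitz Hessian, which $p$ usually lacks.

An evaluation reveals more than $\nabla p$, since it determines the linearized constraints. This is the information used by Gauss--Newton methods \cite{BF,N07,SJD}, whose local quadratic convergence under an error bound is well known \cite{BF,MOT}. The work closest to ours is on accelerated methods for compositions, by Drusvyatskiy and Paquette \cite{DP}, Doikov and Nesterov \cite{DN}, and Zhang and Lan \cite{ZL}. The last of these also counts two kinds of operations. In the Euclidean case such methods give $O(1/k^2)$ for $\sqrt p$, and hence the exponent $4$ for $p$, \emph{provided that linearizing the constraints produces a global minorant of $p$}. That condition makes $\sqrt p$ convex. It does not follow from the convexity of $p$ (Example~\ref{ex}), and for non-quadratic $f_i$ the linearized function need not even be convex. We obtain the exponent $4$ without this condition.

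\subsection{Main contributions}

\begin{enumerate}
\item We show that the negative curvature of a linearized Bregman proximity function is at most proportional to the residual (Proposition~\ref{prop:F}).
\item We show that the residual predicted by one linearization, multiplied by the Jacobian of the next, is an approximate subgradient whose error is quadratic in the step length (Proposition~\ref{prop:step}). This estimate replaces the minorant property and permits acceleration without a logarithmic factor.
\item We give one algorithm that improves all three rates of \cite[Theorem 3.5]{DGR}; see Theorem~\ref{thm:main} and Table~\ref{tab}. It needs neither the distance to $\Theta$, nor $\mu$, nor a target accuracy.
\item We prove lower bounds for both kinds of operations (Theorems~\ref{thm:low1} and~\ref{thm:low2}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Leading order, as $\varepsilon\to0$, of the number of operations. In the first two rows evaluations and sweeps are equally numerous. The last column assumes quadratic growth.}\label{tab}
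\begin{tabular}{lccc}
\toprule
&$p\le\varepsilon$&$\|\nabla p\|\le\varepsilon$&$\dist(\cdot,\Theta)\le\varepsilon$\\
\midrule
\cite[Theorem 3.5]{DGR}&$\varepsilon^{-1}$&$\varepsilon^{-2}$&$(L/\mu)^2\log(1/\varepsilon)$\\
Fast gradient methods&$\varepsilon^{-1/2}$&$\varepsilon^{-1/2}$&$\sqrt{L/\mu}\,\log(1/\varepsilon)$\\
Theorem~\ref{thm:main}, sweeps&$\varepsilon^{-1/2}$&$\varepsilon^{-1/2}$&$\sqrt{L/\mu}\,\log(1/\varepsilon)$\\
Theorem~\ref{thm:main}, evaluations&$\varepsilon^{-1/4}$&$\varepsilon^{-1/4}$&$\log\log(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

Several components are borrowed. The accelerated scheme is that of Monteiro and Svaiter \cite{MS}. Solving its subproblems by a method that makes gradients small is the sliding technique of Kovalev et al.\ \cite{KBBGS}. The gradient bound uses the recursive regularization of Allen-Zhu \cite{AZ}, in the form given by Lan, Ouyang and Zhang \cite{LOZ}. The lower bounds adapt the constructions of \cite{GN,Nem,WS}.

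\subsection{The organization of this paper}

Section~\ref{sec:prelim} lists the results that we quote. Section~\ref{sec:main} develops the estimates for linearized proximity functions, builds the algorithm, and proves its rates. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. For a differentiable, strongly convex $f$, let
$D_f(a,b):=f(a)-f(b)-\ip{\nabla f(b)}{a-b}$.
The Bregman projection $a=P^f_\Omega(b)$ onto a nonempty, closed, and convex set $\Omega$ minimizes $D_f(\cdot,b)$ over $\Omega$. Its optimality condition is
\begin{equation}\label{eq:vi}
\ip{\nabla f(a)-\nabla f(b)}{a'-a}\ge0\quad\text{for all }a'\in\Omega.
\end{equation}

In the next two lemmas, $V:\R^n\to\R$ is convex with $M$-Lipschitz gradient and $t\ge1$ is an integer.

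\begin{lemma}[{\cite[Theorem 2]{N05}}]\label{lem:fgm}
Let $\mathcal B$ be a closed ball of radius $r$. Started at its center, the fast gradient method uses $t$ gradients of $V$ to produce $x'\in\mathcal B$ with $V(x')\le\min_{\mathcal B}V+2Mr^2/t^2$.
\end{lemma}

\begin{lemma}[\cite{KF,NGGD}]\label{lem:ogmg}
Suppose that $V$ has a minimizer $\bar x$. There is a method which, given only $y$, $M$ and $t$, uses at most $t$ gradients of $V$ to produce $x'$ with $\|\nabla V(x')\|\lesssim M\|y-\bar x\|/t^2$.
\end{lemma}

\section{An accelerated algorithm for MSMS-ICFP based on linearized translations}\label{sec:main}

The following conditions are those of \cite[Proposition 3.11]{DGR}. They hold in both numerical examples of that paper, and we assume them throughout this section.

\begin{assumption}\label{ass}
For each $i$,
\begin{itemize}
\item[(i)] $f_i\in\mathcal C^2$, $\sigma_iI\preceq\nabla^2f_i\preceq\delta_iI$ with $\sigma_i>0$, and $\nabla^2f_i$ is $\Gamma_i$-Lipschitz;
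\item[(ii)] $T_i\in\mathcal C^1$, $\|J_{T_i}\|\le\gamma_i$, and $J_{T_i}$ is $\Lambda_i$-Lipschitz.
\end{itemize}
\end{assumption}

Put $\kappa_i:=\delta_i/\sigma_i$, $c_i:=(1+\gamma_i)\|B_i\|$ and $\theta_i:=12\kappa_i^3\Gamma_ic_i^2/\sqrt{\sigma_i}$. Define $L_0$ and fix $\Lambda>0$ so that
\begin{equation}\label{eq:const}
L_0:=\sum_i\alpha_i\kappa_i\delta_ic_i^2,\qquad
\Lambda^2\ge\sum_i\alpha_i\big(\delta_i\Lambda_i^2\|B_i\|^4+\theta_i^2\big).
\end{equation}
For quadratic $f_i$ we have $\theta_i=0$, and $\Lambda$ measures only the nonlinearity of the translations.

\subsection{Analytical properties of the linearized proximity function}

For $u=(u_i)$ and $\omega=(\omega_i)$ in $\prod_i\R^{n_i}$, define
\[
\Pi(x,u,\omega):=\sum_i\alpha_iD_{f_i}(u_i+\omega_i,B_ix),\qquad
F(x,u):=\min_{\omega\in\prod_i\Omega_i}\Pi(x,u,\omega),\qquad\Phi:=\sqrt{2F}.
\]
The residuals $r_i:=u_i+\omega_i-B_ix$ satisfy
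\begin{equation}\label{eq:res}
\sum_i\alpha_i\sigma_i\|r_i\|^2\le2\Pi(x,u,\omega).
\end{equation}
Let $G(x):=(T_i(B_ix))_i$, let $J$ be its Jacobian, and let $G_y(x):=G(y)+J(y)(x-y)$. Then $p(x)=F(x,G(x))$. The \emph{linearized proximity function} at $y$ is $p_y(x):=F(x,G_y(x))$. We write $\phi:=\sqrt{2p}$ and $\phi_y:=\sqrt{2p_y}$. In the norm $|u|:=(\sum_i\alpha_i\delta_i\|u_i\|^2)^{1/2}$, \eqref{eq:const} gives
\begin{equation}\label{eq:G}
|(J(x)-J(y))d|\le\Lambda\|x-y\|\|d\|,\qquad|G(x)-G_y(x)|\le\tfrac\Lambda2\|x-y\|^2.
\end{equation}

For $\psi>0$, let $\chi_\psi(t):=t$ on $[0,\psi^2/2]$ and $\chi_\psi(t):=\psi\sqrt{2t}-\psi^2/2$ for $t>\psi^2/2$. This function is increasing and concave, with $\chi_\psi(t)\le t$ and $\chi_\psi'(t)=\min\{1,\psi/\sqrt{2t}\}$. The Huber function $\lambda\mapsto\chi_\psi(\lambda^2/2)$ is convex, increasing, and $\psi$-Lipschitz on $[0,\infty)$.

We first study one Bregman distance along a line, omitting the index $i$.

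\begin{lemma}\label{lem:line}
Let $a(t),b(t)$ be affine in $t$, with $\|\dot a\|+\|\dot b\|\le c$. Put $r:=a-b$ and $D:=D_f(a,b)$. Then $D'$ is locally Lipschitz, $|D'|\le\delta c\|r\|$, and almost everywhere
\begin{equation}\label{eq:D2}
-(1+\kappa)\Gamma\|r\|\|\dot b\|^2\le D''\le(\delta+\Gamma\|r\|)c^2.
\end{equation}
Moreover, $\sqrt{2D(t)}+\frac32\kappa\Gamma\sigma^{-1/2}c^2t^2$ is convex in $t$.
\end{lemma}

\begin{proof}
Write $H_a:=\nabla^2f(a)$ and $H_b:=\nabla^2f(b)$. We have
$D'=\ip{\nabla f(a)-\nabla f(b)}{\dot a}-\ip{H_br}{\dot b}$,
which gives the assertions about $D'$. Almost everywhere $\|\dot H_b\|\le\Gamma\|\dot b\|$ and
\[
D''=\ip{H_a\dot a}{\dot a}-2\ip{H_b\dot b}{\dot a}+\ip{H_b\dot b}{\dot b}-\ip{\dot H_br}{\dot b}.
\]
Hence
\begin{equation}\label{eq:D3}
|D''-\ip{H_b\dot r}{\dot r}|\le\Gamma c^2\|r\|,
\end{equation}
and the upper bound in \eqref{eq:D2} follows. The minimum over $\dot a$ of the first three terms of $D''$ is
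$\ip{H_bH_a^{-1}(H_a-H_b)\dot b}{\dot b}\ge-\kappa\Gamma\|r\|\|\dot b\|^2$.
This proves the lower bound.

Let $\ell:=\ip{H_br}{\dot r}$, so that $|\ell|\le\delta c\|r\|$. By Taylor's formula,
\[
|D'-\ell|\le\tfrac12\Gamma c\|r\|^2,\qquad|2D-\ip{H_br}{r}|\le\tfrac13\Gamma\|r\|^3,\qquad\sigma\|r\|^2\le2D\le\delta\|r\|^2.
\]
These bounds, \eqref{eq:D3}, and $\ell^2\le\ip{H_br}{r}\ip{H_b\dot r}{\dot r}$ yield
\[
2DD''\ge\ell^2-\tfrac43\delta\Gamma c^2\|r\|^3,\qquad(D')^2\le\ell^2+\delta\Gamma c^2\|r\|^3.
\]
Thus, almost everywhere on $\{r\ne0\}$,
\[
(\sqrt{2D})''=\frac{2DD''-(D')^2}{(2D)^{3/2}}\ge-3\kappa\Gamma\sigma^{-1/2}c^2.
\]
Unless $r\equiv0$, the affine map $r$ has at most one zero. There $\sqrt{2D}$ is minimal, so its left derivative does not exceed its right derivative. Convexity follows.
\end{proof}

\begin{proposition}\label{prop:F}
The function $F$ is continuously differentiable, and one sweep gives $F$ and $\nabla F$ at a point. Furthermore:
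\begin{itemize}
\item[(a)] $F(x,u+e)\le F(x,u)+\ip{\nabla_uF(x,u)}{e}+\frac12|e|^2$ and $|\ip{\nabla_uF(x,u)}{e}|\le\Phi(x,u)|e|$.
\item[(b)] $|\phi(x)-\phi_y(x)|\le\frac\Lambda2\|x-y\|^2$ and $\|\nabla p\|\le\sqrt{L_0}\,\phi$. In particular, $\phi$ is $\sqrt{L_0}$-Lipschitz.
\item[(c)] If $\Phi(x,u)\le\psi$ and $\Phi(x',u')\le\psi$, then
\[
F(x',u')\ge F(x,u)+\ip{\nabla F(x,u)}{(x'-x,u'-u)}-\tfrac{\Lambda\psi}2\|x'-x\|^2.
\]
\item[(d)] For all $y$ and $\psi>0$, the function $\chi_\psi\circ p_y+\frac{\Lambda\psi}2\|\cdot\|^2$ is convex on $\R^n$ and its gradient is $(L_0+2\Lambda\psi)$-Lipschitz.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\omega,\omega'$ be the minimizers defining $F(x,u)$ and $F(x',u')$. As in \cite[Proposition 3.3]{DGR}, we add the two inequalities \eqref{eq:vi} and use the strong monotonicity and Lipschitz continuity of $\nabla f_i$ to get
\begin{equation}\label{eq:omega}
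\|\omega_i-\omega_i'\|\le\kappa_i\big(\|u_i-u_i'\|+\|B_i(x-x')\|\big).
\end{equation}
The minimizer is therefore unique and continuous. By Danskin's theorem (see \cite[Proposition 3.5]{DGR}), $F\in\mathcal C^1$ and $\nabla F(x,u)=\nabla_{(x,u)}\Pi(x,u,\omega)$. Since $u_i+\omega_i=P^{f_i}_{u_i+\Omega_i}(B_ix)$, one sweep suffices.

(a) The first inequality follows from $F(x,u+e)\le\Pi(x,u+e,\omega)$ and $\nabla^2f_i\preceq\delta_iI$. Apply it to $te$, $t\in\R$. The resulting quadratic in $t$ is nonnegative, and its discriminant gives the second inequality.

(b) By (a), $\Phi(x,u+e)\le\Phi(x,u)+|e|$. With \eqref{eq:G} this proves the first claim. Lemma~\ref{lem:line}, the Cauchy--Schwarz inequality and \eqref{eq:res} give $\|\nabla p\|\le\sum_i\alpha_i\delta_ic_i\|r_i\|\le\sqrt{L_0}\,\phi$.

(c) Let $\Pi(t)$, $t\in[0,1]$, be the restriction of $\Pi$ to the segment from $(x,u,\omega)$ to $(x',u',\omega')$. By \eqref{eq:vi}, $\Pi'(0)\ge\ip{\nabla F(x,u)}{(x'-x,u'-u)}$. The residuals are affine in $t$, so \eqref{eq:res} at the endpoints gives $\sum_i\alpha_i\sigma_i\|r_i(t)\|^2\le\psi^2$ on the whole segment. Since $(1+\kappa_i)\Gamma_i\|B_i\|^2\le\theta_i\sqrt{\sigma_i}$, \eqref{eq:D2} implies
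\[
\Pi''(t)\ge-\|x'-x\|^2\sum_i\alpha_i\theta_i\sqrt{\sigma_i}\|r_i(t)\|\ge-\Lambda\psi\|x'-x\|^2.
\]
Integrating twice proves (c).

(d) Use the same segment with $u=G_y(x)$ and $u'=G_y(x')$. By \eqref{eq:omega}, Lemma~\ref{lem:line} applies to the $i$th distance $D_i$ with $c=2\kappa_ic_i\|x'-x\|$. Thus $d_i:=\sqrt{2D_i}$ satisfies
\[
d_i(t)\le(1-t)d_i(0)+td_i(1)+\tfrac12t(1-t)\theta_i\|x'-x\|^2.
\]
The point $(1-t)\omega+t\omega'$ is feasible. Taking Euclidean norms with weights $\alpha_i$, we obtain
\[
\phi_y((1-t)x+tx')\le(1-t)\phi_y(x)+t\phi_y(x')+\tfrac\Lambda2t(1-t)\|x'-x\|^2.
\]
Applying the Huber function to both sides proves the convexity claim.

Now fix any feasible $\omega$, and restrict $x\mapsto\Pi(x,G_y(x),\omega)$ to a line of unit speed. By \eqref{eq:D2} and \eqref{eq:res}, $\Pi''\le L_0+\Lambda\sqrt{2\Pi}$. Since $\chi_\psi$ is concave,
$(\chi_\psi\circ\Pi)''\le\chi_\psi'(\Pi)\Pi''\le L_0+\Lambda\psi$ almost everywhere. Hence $\frac12(L_0+\Lambda\psi)\|\cdot\|^2-\chi_\psi\circ p_y$ is a supremum of convex functions, and is convex. Together with the first claim, this gives the Lipschitz constant.
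\end{proof}

\begin{example}\label{ex}
Let $n=1$, $N=2$, $B_i=\alpha_i=1$, $f_i(x)=x^2/2$ and $\Omega_i=\{0\}$. Take $T_1=0$ and $T_2(x)=x-\sin x$. Then $p(x)=\frac12(x^2+\sin^2x)$ is convex, because $p''=1+\cos2x$. Its second summand is not convex. Neither is $\phi$, since $\phi(\pi/2)>\frac12(\phi(0)+\phi(\pi))$. Also $p_0(x)=x^2>p(x)$ for $x\ne0$, so the linearization at $0$ is not a minorant.
\end{example}

\subsection{The corrected proximal step and its acceleration}

For the rest of this section $p$ is convex. A \emph{regularization of modulus $\nu>0$} is a function $q=p+\Xi$, where $\Xi$ is a nonnegative quadratic with Hessian $\nu I$.

Given such a $q$, a point $y$, and numbers $\psi>0$ and $\eta\ge9(\nu+\Lambda\psi)$, put
\[
S:=\chi_\psi\circ p_y+\Xi+\tfrac\eta2\|\cdot-y\|^2.
\]
A \emph{corrected step} from $y$ is a pair $(x^+,w)$ such that, with $u^+:=G_y(x^+)$,
\begin{gather}
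\|\nabla S(x^+)\|\le\tfrac\eta4\|x^+-y\|,\label{eq:stop}\\
w=\nabla_xF(x^+,u^+)+J(x^+)^T\nabla_uF(x^+,u^+)+\nabla\Xi(x^+).\label{eq:w}
\end{gather}
In \eqref{eq:w} the sets are placed where the old linearization predicts, while the Jacobian is the new one. Thus $w$ is analogous to the gradient of the Lagrangian in sequential quadratic programming.

\begin{lemma}\label{lem:cost}
A corrected step can be computed with two evaluations and $\lesssim1+\sqrt{L_0/\eta}$ sweeps.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:F}(d), $S$ is $\eta/2$-strongly convex and $\nabla S$ is $(L_0+2\eta)$-Lipschitz. After an evaluation at $y$, each gradient of $S$ costs one sweep. Let $\bar x$ minimize $S$. Within the stated number of sweeps, Lemma~\ref{lem:ogmg} gives $x^+$ with $\|\nabla S(x^+)\|\le\frac\eta6\|y-\bar x\|$. Then $\|x^+-\bar x\|\le\frac13\|y-\bar x\|$, so $\|x^+-y\|\ge\frac23\|y-\bar x\|$ and \eqref{eq:stop} holds. An evaluation at $x^+$ and one more sweep give $w$.
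\end{proof}

\begin{proposition}\label{prop:step}
Let $(x^+,w)$ be a corrected step from $y$, and put $\beta:=\Lambda\psi$ and $\rho:=\|x^+-y\|$. Suppose that a point $x$ satisfies $q(x)\le\psi^2/36$ and $\eta\|x-y\|^2\le\psi^2/2$. Then
\begin{equation}\label{eq:rel}
\|w+\eta(x^+-y)\|\le\tfrac12\eta\rho,\qquad\|x-x^+\|\le2\psi/\sqrt\eta.
\end{equation}
Moreover, every $z$ with $q(z)\le\psi^2/2$ satisfies $\|z-x^+\|\le2\psi/\sqrt\nu$ and
\begin{equation}\label{eq:cut}
q(z)\ge q(x^+)+\ip{w}{z-x^+}-\big(\beta+\Lambda\sqrt\beta\,\|z-x^+\|\big)\rho^2.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the residual stays small.} Proposition~\ref{prop:F}(b) gives $p_y(x)\le2p(x)+\frac14\Lambda^2\|x-y\|^4$. Hence
\[
S(x)\le\Big(\frac1{18}+\frac{\beta^2}{16\eta^2}+\frac14\Big)\psi^2\le\frac{\psi^2}3.
\]
Strong convexity and \eqref{eq:stop} give $S(x^+)\le\min S+\eta\rho^2/16$. Therefore
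\[
\chi_\psi(p_y(x^+))+\Xi(x^+)+\tfrac7{16}\eta\rho^2\le\psi^2/3.
\]
In particular, $\Phi(x^+,u^+)\le\psi$, $\chi_\psi'(p_y(x^+))=1$, and $\eta\rho^2\le\psi^2$. The last bound gives the second part of \eqref{eq:rel}. Both $x^+$ and $z$ belong to $\{\Xi\le\psi^2/2\}$, which has diameter at most $2\psi/\sqrt\nu$.

Write $g:=\nabla_uF(x^+,u^+)$. Then
\[
w+\eta(x^+-y)=\nabla S(x^+)+(J(x^+)-J(y))^Tg.
\]
By Proposition~\ref{prop:F}(a) and \eqref{eq:G}, the last term has norm at most $\beta\rho\le\eta\rho/9$. This completes the proof of \eqref{eq:rel}.

\emph{Step 2: a local lower estimate.} Put $e:=G(x^+)-u^+$, so that $|e|\le\Lambda\rho^2/2$ and $\phi(x^+)\le\psi+|e|\le2\psi$. Let $d:=z-x^+$, $v:=w-\nabla\Xi(x^+)$ and $t\in(0,1]$. Since $p$ is convex, $\phi(x^++td)\le2\psi$. By \eqref{eq:G},
\[
G(x^++td)-u^+=e+tJ(x^+)d+e_t,\qquad|e_t|\le\tfrac\Lambda2t^2\|d\|^2.
\]
We apply Proposition~\ref{prop:F}(c) with $2\psi$ in place of $\psi$, and Proposition~\ref{prop:F}(a), to get
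\begin{align*}
p(x^++td)&\ge F(x^+,u^+)+\ip ge+t\ip vd-\tfrac32\beta t^2\|d\|^2,\\
p(x^+)&\le F(x^+,u^+)+\ip ge+\tfrac18\Lambda^2\rho^4.
\end{align*}

\emph{Step 3: the global estimate.} The term $\ip ge$ cancels on subtraction. By the convexity of $p$,
\[
p(z)-p(x^+)\ge\frac{p(x^++td)-p(x^+)}t\ge\ip vd-\frac{\Lambda^2\rho^4}{8t}-\frac32\beta t\|d\|^2.
\]
For $a,b\ge0$ we have $\inf_{0<t\le1}(a/t+bt)\le a+2\sqrt{ab}$. Also $\Lambda^2\rho^2\le\beta^2/\eta\le\beta$. Thus
\[
p(z)\ge p(x^+)+\ip vd-\beta\rho^2-\Lambda\sqrt\beta\,\|d\|\rho^2.
\]
Adding the gradient inequality for $\Xi$ gives \eqref{eq:cut}.
\end{proof}

We insert the corrected step into the scheme of \cite{MS}. The weights grow cubically, so that the early proximal parameters are large enough to absorb the error in \eqref{eq:cut}.

\begin{algorithm}[ht]
\caption{Accelerated reduction $\mathcal R(q,x_0)$}\label{alg:R}
\begin{algorithmic}[1]
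\State \textbf{Input:} a regularization $q$ of modulus $\nu$ and a point $x_0$ with $q(x_0)>0$.
\State Set $\psi:=6\sqrt{q(x_0)}$, $K:=\lceil36\sqrt{1+\Lambda\psi/\nu}\,\rceil$, $W_l:=16l^3/(\nu K^3)$ for $0\le l\le K$, and $z_0:=x_0$.
\For{$l=1,\dots,K$}
\State Set $a_l:=W_l-W_{l-1}$, $\tau_l:=a_l/W_l$, $\eta_l:=W_l/a_l^2$, and $y_l:=(1-\tau_l)x_{l-1}+\tau_lz_{l-1}$.
\State Compute a corrected step $(x_l,w_l)$ from $y_l$ with parameters $\psi,\eta_l$.
\State Set $z_l:=z_{l-1}-a_lw_l$.
\EndFor
\State \Return $x_K$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:R}
Let $\bar x$ minimize $q$. The output of Algorithm~\ref{alg:R} satisfies
\[
q(x_K)\le q(x_0),\qquad q(x_K)-q(\bar x)\le\tfrac\nu{32}\|x_0-\bar x\|^2,\qquad\|x_K-\bar x\|\le\tfrac14\|x_0-\bar x\|.
\]
It is computed with $2K$ evaluations and $\lesssim K+\sqrt{L_0/\nu}$ sweeps.
\end{proposition}

\begin{proof}
Put $\beta:=\Lambda\psi$. We have $\tau_l\le3/l$ and $\eta_l=1/(\tau_l^2W_l)$. Hence
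\begin{equation}\label{eq:eta}
\eta_l\ge\frac{\nu K^2}{144}\ge9(\nu+\beta),\qquad\frac{\eta_l}{\tau_l}\ge\frac{\nu K^3}{432}\ge\frac{108\beta^{3/2}}{\sqrt\nu}.
\end{equation}
The steps are thus well defined, and Lemma~\ref{lem:cost} gives the operation counts.

Let $b_l:=\sqrt{2W_lq(x_0)}$. We prove by induction that
\begin{equation}\label{eq:ind}
q(x_l)\le q(x_0),\qquad\|z_l-x_0\|\le b_l,\qquad\|x_l-x_0\|\le2b_l.
\end{equation}
This is clear for $l=0$. Suppose it holds for all indices below $l$. Then
\[
\eta_l\|x_{l-1}-y_l\|^2=\|z_{l-1}-x_{l-1}\|^2/W_l\le18q(x_0)=\psi^2/2,
\]
so Proposition~\ref{prop:step} applies with $x=x_{l-1}$. Put $\rho_l:=\|x_l-y_l\|$, and let $\zeta$ satisfy $q(\zeta)\le q(x_0)$. Add \eqref{eq:cut} at $x_{l-1}$ and at $\zeta$, with weights $W_{l-1}$ and $a_l$. By \eqref{eq:eta}, the total error is at most
\[
W_l\rho_l^2\Big(\beta+\frac{2\beta^{3/2}}{\sqrt{\eta_l}}+\frac{2\tau_l\beta^{3/2}}{\sqrt\nu}\Big)
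\le\Big(\frac19+\frac2{27}+\frac1{54}\Big)W_l\eta_l\rho_l^2\le\frac14W_l\eta_l\rho_l^2.
\]
Consequently,
\[
W_lq(x_l)\le W_{l-1}q(x_{l-1})+a_lq(\zeta)+W_l\ip{w_l}{x_l-y_l}+a_l\ip{w_l}{z_{l-1}-\zeta}+\tfrac14W_l\eta_l\rho_l^2.
\]
The update of $z_l$, the identity $a_l^2=W_l/\eta_l$, and \eqref{eq:rel} give
\begin{align*}
a_l\ip{w_l}{z_{l-1}-\zeta}&=\tfrac12\|z_{l-1}-\zeta\|^2-\tfrac12\|z_l-\zeta\|^2+\tfrac12a_l^2\|w_l\|^2,\\
W_l\ip{w_l}{x_l-y_l}+\tfrac12a_l^2\|w_l\|^2&=\frac{W_l}{2\eta_l}\big(\|w_l+\eta_l(x_l-y_l)\|^2-\eta_l^2\rho_l^2\big)\le-\tfrac38W_l\eta_l\rho_l^2.
\end{align*}
Thus $E_l(\zeta):=W_l(q(x_l)-q(\zeta))+\frac12\|z_l-\zeta\|^2$ satisfies
\begin{equation}\label{eq:E}
E_l(\zeta)+\rho_l^2/(8\tau_l^2)\le E_{l-1}(\zeta).
\end{equation}
The same inequality holds at the earlier indices. Since $E_0(x_0)=0$, we obtain
\[
W_lq(x_l)+\tfrac12\|z_l-x_0\|^2+\rho_l^2/(8\tau_l^2)\le W_lq(x_0).
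\]
As $q\ge0$, this proves the first two parts of \eqref{eq:ind}, and also $\rho_l/2\le\tau_lb_l$. The third part follows from
\[
x_l=(1-\tau_l)x_{l-1}+\tau_lz_l+(x_l-y_l+w_l/\eta_l),
\]
whose last term has norm at most $\rho_l/2$. The induction is complete.

Finally, \eqref{eq:E} gives $E_K(\bar x)\le\frac12\|x_0-\bar x\|^2$. The remaining assertions follow from $W_K=16/\nu$ and the $\nu$-strong convexity of $q$.
\end{proof}

\subsection{The regularization algorithm and its convergence}

Assume from now on that $\Theta\ne\varnothing$, and fix $x^0\notin\Theta$. Set
\begin{equation}\label{eq:L}
R:=\dist(x^0,\Theta),\quad\psi_0:=\phi(x^0),\quad L:=L_0+2\Lambda\psi_0,\quad\nu_s:=2^{-s}L,\quad q_s:=p+\tfrac{\nu_s}2\|\cdot-x^0\|^2.
\end{equation}
Proposition~\ref{prop:F}(b) gives $\psi_0\le\sqrt L\,R$. The computable constant $L$ plays the role of the local Lipschitz constant $L_{\mathcal K}$ in \cite{DGR}, as the next lemma shows.

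\begin{lemma}\label{lem:gap}
If $q=p+\Xi$ is a regularization of modulus $L$ and $q(x)\le p(x^0)$, then $\|\nabla q(x)\|^2\le4L(q(x)-\min q)$.
\end{lemma}

\begin{proof}
The functions $\chi_{\psi_0}\circ p_x$ and $p$ have the same value and gradient at $x$. By Proposition~\ref{prop:F}(b) and (d), for every $x'$,
\[
\chi_{\psi_0}(p(x'))\le\chi_{\psi_0}(p_x(x'))+\tfrac{\Lambda\psi_0}2\|x'-x\|^2\le p(x)+\ip{\nabla p(x)}{x'-x}+\tfrac L2\|x'-x\|^2.
\]
For $x':=x-\nabla q(x)/(2L)$ this gives $\chi_{\psi_0}(p(x'))+\Xi(x')\le q(x)-\|\nabla q(x)\|^2/(4L)$. The right-hand side is at most $\psi_0^2/2$, so the left-hand side equals $q(x')\ge\min q$.
\end{proof}

\begin{algorithm}[ht]
\caption{Regularization algorithm}\label{alg:path}
\begin{algorithmic}[1]
\State Set $\xi^0:=x^0$.
\For{$s=1,2,\dots$}
\State Set $v_0:=\xi^{s-1}$ and $q_{s,0}:=q_s$.
\For{$j=0,\dots,s$}
\State Set $v_{j+1}:=\mathcal R(q_{s,j},v_j)$ and $q_{s,j+1}:=q_{s,j}+2^{j-1}\nu_s\|\cdot-v_{j+1}\|^2$.
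\EndFor
\State Set $\xi^s:=v_{s+1}$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:path}, $q_{s,j}$ is a regularization of modulus $2^j\nu_s$. It is positive everywhere because $x^0\notin\Theta$.

\begin{proposition}\label{prop:path}
The sequence $\{\xi^s\}$ converges to the point $\hat x\in\Theta$ nearest to $x^0$. For $s\ge1$,
\[
p(\xi^s)\le\min\{p(x^0),\nu_sR^2\},\qquad\|\nabla p(\xi^s)\|\le7\nu_sR.
\]
Computing $\xi^1,\dots,\xi^s$ takes $\lesssim(\Lambda^2R^2/\nu_s)^{1/4}+s^2$ evaluations and $\lesssim2^{s/2}$ sweeps.
\end{proposition}

\begin{proof}
\emph{Step 1: convergence.} Let $\bar x_s$ minimize $q_s$, so that $q_s(\bar x_s)\le\nu_sR^2/2$. The monotonicity of $\nabla p$ gives $\ip{x^0-\bar x_s}{\bar x_s-\hat x}\ge0$. Hence all $\bar x_s$ lie in the ball with diameter $[x^0,\hat x]$. Their accumulation points belong to $\Theta$ and lie within $R$ of $x^0$. Therefore $\bar x_s\to\hat x$.

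Fix $s\ge1$, put $e_s:=\|\xi^{s-1}-\bar x_s\|$, and let $\bar v_j$ minimize $q_{s,j}$. Adding the inequalities $q_{s,j}(\bar v_j)\le q_{s,j}(\bar v_{j+1})$ and $q_{s,j+1}(\bar v_{j+1})\le q_{s,j+1}(\bar v_j)$ shows that $\|v_{j+1}-\bar v_{j+1}\|\le\|v_{j+1}-\bar v_j\|$. Proposition~\ref{prop:R} then yields
\begin{equation}\label{eq:v}
\|v_j-\bar v_j\|\le4^{-j}e_s,\qquad\|v_{j+1}-v_j\|\le\tfrac54\,4^{-j}e_s,\qquad\|\xi^s-v_j\|\le\tfrac53\,4^{-j}e_s.
\end{equation}
In particular $\|\xi^s-\bar x_s\|\le\|\xi^s-v_1\|+\|v_1-\bar x_s\|\le\frac23e_s$, and so
\[
e_{s+1}\le\tfrac23e_s+\|\bar x_{s+1}-\bar x_s\|.
\]
The last term is at most $R$ and tends to zero, and $e_1\le R$. It follows that $e_s\le3R$ and $e_s\to0$. Thus $\xi^s\to\hat x$ and $\|\xi^s-x^0\|\le3R$.

\emph{Step 2: values.} We have $q_{s,j+1}(v_{j+1})=q_{s,j}(v_{j+1})\le q_{s,j}(v_j)$. Therefore
\[
q_s(\xi^s)\le q_s(v_1)\le q_s(\xi^{s-1})\le q_{s-1}(\xi^{s-1}),\qquad q_s(v_1)\le\tfrac12\nu_sR^2+\tfrac1{32}\nu_se_s^2\le\nu_sR^2.
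\]
Since $q_0(\xi^0)=p(x^0)\le\nu_0R^2$, this proves the bound on $p(\xi^s)$. It also gives
\begin{equation}\label{eq:qv}
q_{s,j}(v_{j+1})\le q_{s,j}(v_j)\le\min\{p(x^0),2\nu_sR^2\},\qquad0\le j\le s.
\end{equation}

\emph{Step 3: gradients.} The modulus of $q_{s,s}$ is $L$. By Lemma~\ref{lem:gap}, Proposition~\ref{prop:R} and \eqref{eq:v},
$\|\nabla q_{s,s}(\xi^s)\|\le4^{-s}Le_s/\sqrt8\le\nu_se_s/5$. Moreover,
\[
\nabla p(\xi^s)=\nabla q_{s,s}(\xi^s)-\nu_s(\xi^s-x^0)-\sum_{j=0}^{s-1}2^j\nu_s(\xi^s-v_{j+1}).
\]
By \eqref{eq:v}, its norm is at most $\nu_s(\frac15e_s+3R+\frac56e_s)\le7\nu_sR$.

\emph{Step 4: operations.} In the call $\mathcal R(q_{s,j},v_j)$, \eqref{eq:qv} gives $\Lambda\psi\lesssim\min\{L,\Lambda R\sqrt{\nu_s}\}$. By Proposition~\ref{prop:R}, this call uses $\lesssim1+2^{-j/2}(\Lambda^2R^2/\nu_s)^{1/4}$ evaluations and $\lesssim2^{(s-j)/2}$ sweeps. Summing over $j$ and then over the stages completes the proof.
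\end{proof}

\subsection{Local steps}

Near the solution set one linearization can be used many times. The next procedure keeps a stored point $b$, at which the translations have been evaluated, and tries to halve a bound on $\phi$. For integers $j\ge0$, put
\[
\psi_j:=2^{-j}\psi_0,\qquad\Delta_j:=2^{j/2}\psi_j/\sqrt{8L}.
\]

\begin{algorithm}[ht]
\caption{Local step of level $j$}\label{alg:loc}
\begin{algorithmic}[1]
\State \textbf{Input:} a point $x$ with $\phi(x)\le\psi_j$.
\State If $\|x-b\|>\Delta_j$, set $b:=x$ and make an evaluation at $b$.
\State Set $V:=\chi_{\psi_j}\circ p_b+\frac12\Lambda\psi_j\|\cdot-x\|^2$.
\For{$i=0,\dots,\lfloor j/2\rfloor$}
\State Obtain $x'$ from Lemma~\ref{lem:fgm}, with $M=L$, $t=3\cdot2^i$, center $x$ and radius $2^i\psi_j/\sqrt{8L}$.
\State If $\phi_b(x')\le3\psi_j/8$, \Return $x'$ and report success.
\EndFor
\State Report failure.
\end{algorithmic}
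\end{algorithm}

\begin{lemma}\label{lem:loc}
A local step of level $j$ uses at most one evaluation and $\lesssim2^{j/2}$ sweeps. If it succeeds, then $\phi(x')\le\psi_{j+1}$ and $\|x'-x\|\le\Delta_j$. Every trial whose radius is at least $\dist(x,\Theta)$ is successful.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:F}(d), $V$ is convex with $L$-Lipschitz gradient. The operation counts are immediate, and all radii are at most $\Delta_j$. Since $2\Lambda\psi_0\le L$, we have $\Lambda\Delta_j^2\le\psi_j/16$. Every point of a trial ball lies within $2\Delta_j$ of $b$, so $|\phi-\phi_b|\le\psi_j/8$ there. This proves the second assertion.

If a trial ball of radius $r$ contains a point $z\in\Theta$, then Lemma~\ref{lem:fgm} gives
\[
2V(x')\le2V(z)+\frac{4Lr^2}{t^2}\le\Big(\frac1{64}+\frac1{16}+\frac1{18}\Big)\psi_j^2\le\frac9{64}\psi_j^2.
\]
Hence $\phi_b(x')\le3\psi_j/8$.
\end{proof}

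\subsection{The main algorithm and its convergence rates}

\begin{algorithm}[ht]
\caption{Accelerated Linearized Bregman Projection Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $x^0\notin\Theta$ and the constants $L_0,\Lambda$ of \eqref{eq:const}.
\State Make an evaluation at $b:=x^0$, compute $\psi_0$ and $L$, and set $j:=0$.
\For{$s=0,1,2,\dots$}
\State Starting at $x^s$, take successive local steps of levels $j,\dots,s$, stopping at the first failure.
\If{all of them succeed}
\State Let $x^{s+1}$ be the last point obtained, and set $j:=s+1$.
\Else
\State Resume Algorithm~\ref{alg:path} until it produces $\xi^{s+1}$, and set $x^{s+1}:=\xi^{s+1}$.
\State Set $j:=\max\{i\in\{0,\dots,s+1\}:\phi(x^{s+1})\le\psi_i\}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is well defined. Indeed, by Proposition~\ref{prop:path} and Lemma~\ref{lem:loc}, iteration $s$ begins with $0\le j\le s$ and $\phi(x^s)\le\psi_j$. Let $k_s$ and $m_s$ be the total numbers of evaluations and sweeps made by the \emph{end} of iteration $s$. They include the work on $x^{s+1}$, so the bounds below hold for as long as $x^s$ is the current iterate.

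\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} holds, $p$ is convex, and $\Theta\ne\varnothing$. Then the sequence generated by Algorithm~\ref{alg:main} converges in norm to a point $x^*\in\Theta$. With $R,L$ as in \eqref{eq:L} and an absolute constant $c>0$, the following hold.
\begin{itemize}
\item[(a)] For every $s\ge0$,
\[
p(x^s)\lesssim\frac{\Lambda^2R^4}{k_s^4}+LR^2e^{-c\sqrt{k_s}}\qquad\text{and}\qquad p(x^s)\lesssim\frac{LR^2}{m_s^2}.
\]
\item[(b)] For every $s\ge0$,
\[
\|\nabla p(x^s)\|\lesssim\frac{\Lambda^2R^3}{k_s^4}+LRe^{-c\sqrt{k_s}}\qquad\text{and}\qquad\|\nabla p(x^s)\|\lesssim\frac{LR}{m_s^2}.
\]
\item[(c)] Suppose in addition that, for some $\mu>0$,
\begin{equation}\label{eq:QG}
p(x)\ge\tfrac\mu2\dist^2(x,\Theta)\quad\text{whenever }\dist(x,\Theta)\le R.
\end{equation}
Then there is $k_*\lesssim L/\mu$ such that, for all $s>3\lceil\log_2(16L/\mu)\rceil$,
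\[
\|x^s-x^*\|\le4\sqrt{L/\mu}\,R\,2^{-s},\qquad k_s\le k_*+\log_2s,\qquad m_s\lesssim(L/\mu)^{3/2}+s\sqrt{L/\mu}.
\]
In particular, $\|x^s-x^*\|\le4\sqrt{L/\mu}\,R\,2^{-2^{k_s-k_*}}$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: parts (a) and (b).} For every $s$, either $\phi(x^s)\le\psi_s\le2^{-s}\sqrt L\,R$, or $s\ge1$ and $x^s=\xi^s$. By Proposition~\ref{prop:F}(b) in the first case and Proposition~\ref{prop:path} in the second,
\begin{equation}\label{eq:main}
p(x^s)\le\nu_sR^2,\qquad\|\nabla p(x^s)\|\le7\nu_sR.
\end{equation}
The local steps and the update of $j$ in iteration $s$ use at most $s+2$ evaluations and $\lesssim2^{s/2}$ sweeps. Each stage of Algorithm~\ref{alg:path} is executed at most once. Hence
\begin{equation}\label{eq:count}
k_s\lesssim(\Lambda^2R^2/\nu_s)^{1/4}+(s+1)^2,\qquad m_s\lesssim2^{s/2}.
\end{equation}
Depending on which term dominates the first bound, either $\nu_s\lesssim\Lambda^2R^2/k_s^4$ or $\nu_s\lesssim Le^{-c\sqrt{k_s}}$. The second bound says that $\nu_s\lesssim L/m_s^2$. Substitution in \eqref{eq:main} proves (a) and (b).

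\emph{Step 2: convergence.} Note that $\sum_j\Delta_j<\infty$. If there are finitely many failures, then $\|x^{s+1}-x^s\|\le\Delta_s$ for large $s$, and the sequence converges. Suppose there are infinitely many. The iterates $x^s=\xi^s$ produced after failures tend to $\hat x$, and the levels $j(s)$ assigned to them tend to infinity. Until the next failure, all later iterates stay within $\sum_{j\ge j(s)}\Delta_j$ of $\xi^s$. So the whole sequence tends to $\hat x$. In both cases the limit belongs to $\Theta$ by \eqref{eq:main}.

\emph{Step 3: local steps under quadratic growth.} By \eqref{eq:QG}, $\mu R^2\le\psi_0^2\le LR^2$. Thus $\mu\le L$ and $j_0:=\lceil\log_2(16L/\mu)\rceil\ge4$. Let $j\ge j_0$ and $\phi(x)\le\psi_j$. Then $\phi(x)<\sqrt\mu R$. We claim that $\dist(x,\Theta)\le R$. Otherwise, the segment joining $x$ to its projection onto $\Theta$ contains a point at distance exactly $R$ from $\Theta$. By convexity $p<\mu R^2/2$ there, contrary to \eqref{eq:QG}. Consequently $\dist(x,\Theta)\le\psi_j/\sqrt\mu$.

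The number $\psi_j/\sqrt\mu$ lies between the smallest and largest radii tried at level $j$. By Lemma~\ref{lem:loc}, the step succeeds after $\lesssim\sqrt{L/\mu}$ sweeps and moves the point by at most $2\psi_j/\sqrt\mu$.

For $s\ge3j_0$, \eqref{eq:main} gives $\phi(x^s)^2\le2^{1-s}(L/\mu)\psi_0^2\le\psi_{j_0}^2$. Such an iteration starts with $j\ge j_0$ and therefore has no failure. Every iteration $s>3j_0$ thus consists of one successful local step of level $s$, and
\begin{equation}\label{eq:tail}
\|x^{s'}-x^s\|\le4\psi_s/\sqrt\mu\qquad(s'>s>3j_0).
\end{equation}
Letting $s'\to\infty$ gives the bound on $\|x^s-x^*\|$. The bound on $m_s$ follows by adding the cost of these steps to \eqref{eq:count} at $s=3j_0$.

\emph{Step 4: evaluations under quadratic growth.} Put $k_*:=k_{3j_0}$. Since $\Lambda^2R^2\le\Lambda^2\psi_0^2/\mu\le L^2/\mu$, \eqref{eq:count} gives $k_*\lesssim L/\mu$. Suppose that consecutive evaluations occur in iterations $s'>s>3j_0$. Then $\|x^{s'}-x^s\|>\Delta_{s'}$, and \eqref{eq:tail} yields
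\[
2^{s'}>\frac{4^s\mu}{128L}\ge2^{2s-j_0-3},\qquad\text{that is,}\qquad s'-j_0-3>2(s-j_0-3).
\]
At the first such evaluation $s-j_0-3\ge2$. Hence at most $\log_2s$ evaluations occur in iterations $3j_0+1,\dots,s$. This proves (c).
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section $f_i=\frac12\|\cdot\|^2$, $B_i=I$, $\alpha_i=1$ and $x^0=0$. Methods are deterministic but otherwise arbitrary. In the first result the set $\Omega_1$ is known to the method, so sweeps are free. The proof uses the local smoothing argument of \cite{GN}.

\begin{theorem}\label{thm:low1}
Let $\Lambda,R>0$, $k\ge1$, $n\ge k+1$, $N=1$ and $\Omega_1=\{\omega\in\R^n:\ip{e_1}{\omega}\le0\}$, where $e_1,\dots,e_n$ is the standard basis. For every method making at most $k$ evaluations, there is a translation $T_1$ with bounded, $\Lambda$-Lipschitz Jacobian such that $p$ is convex, $\dist(0,\Theta)\le R$, and the output $y$ satisfies
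\[
p(y)\ge\frac{\Lambda^2R^4}{128(k+1)^4},\qquad\|\nabla p(y)\|\ge\frac{\Lambda^2R^3}{32(k+1)^4}.
\]
\end{theorem}

\begin{proof}
We may assume that exactly $k$ evaluations are made, at $y_1,\dots,y_k$. Put $M:=k+1$, $y_M:=y$ and $\gamma:=R/(4M^{3/2})$. Once $y_t$ is known, choose $v_t$ to maximize $\ip{v}{y_t}$ among the vectors $v\in\{\pm e_1,\dots,\pm e_n\}$ orthogonal to $v_1,\dots,v_{t-1}$. Then $\ip{v_t}{y_t}\ge0$. Define
\[
H_t(x):=\max_{i\le t}\{\ip{v_i}{x}-2(i-1)\gamma\},\qquad
h_t(x):=\Lambda\gamma\Big(\frac R{\sqrt M}+\min_z\Big\{H_t(z)+\frac{\|z-x\|^2}{2\gamma}\Big\}\Big).
\]
The $t$th evaluation is answered using the translation $x\mapsto x-h_t(x)e_1$.

Since $H_t$ is $1$-Lipschitz, the minimizer $z_t$ corresponding to $x=y_t$ lies within $\gamma$ of $y_t$. For $i>t$ we have $\ip{v_i-v_t}{y_t}\le0$, so $\ip{v_i-v_t}{z_t}\le2\gamma$. Hence $H_M(z_t)=H_t(z_t)$. As $H_M\ge H_t$, the point $z_t$ is also the minimizer for $H_M$. Thus $h:=h_M$ and $h_t$ have the same value and gradient at $y_t$, and all answers agree with $T_1(x):=x-h(x)e_1$.

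The function $h$ is a scaled and shifted Moreau envelope. It is convex, $\nabla h$ is $\Lambda$-Lipschitz, and $\nabla h(x)\in\Lambda\gamma\operatorname{conv}\{v_1,\dots,v_M\}$ for every $x$. Therefore $p=\frac12\max\{h,0\}^2$ is convex, and $\|\nabla h\|\ge\Lambda\gamma/\sqrt M=\Lambda R/(4M^2)$. The point $-RM^{-1/2}\sum_iv_i$ has norm $R$ and satisfies $h\le0$, so it is a solution. Finally,
\[
h(y)\ge\Lambda\gamma\Big(\frac R{\sqrt M}+H_M(y)-\frac\gamma2\Big)\ge\Lambda\gamma\Big(\frac R{\sqrt M}-2M\gamma\Big)=\frac{\Lambda R^2}{8M^2}.
\]
Both estimates follow, since $\nabla p(y)=h(y)\nabla h(y)$.
\end{proof}

The constant $\Lambda$ of this theorem satisfies \eqref{eq:const}. So the leading terms $\Lambda^2R^4/k^4$ and $\Lambda^2R^3/k^4$ in Theorem~\ref{thm:main} are optimal up to absolute factors. The bound for sweeps is the chain construction of \cite{Nem,WS}, which we state for two fixed sets. Here $L_0=2$ and $\Lambda$ may be arbitrarily small.

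\begin{theorem}\label{thm:low2}
Let $R>0$, $m\ge1$, $n\ge4m+2$, $N=2$ and $T_1=T_2=0$. For every method that accesses the sets through at most $m$ sweeps, there are affine subspaces $\Omega_1,\Omega_2$ such that $\dist(0,\Theta)\le R$ and the output $y$ satisfies $p(y)\ge R^2/(4(2m+1)^2)$.
\end{theorem}

\begin{proof}
A Euclidean projection onto a translate of a set reduces to a projection onto the set itself. Put $M:=2m+1$, let $y_1,\dots,y_{M-1}$ be the projected points, and let $y_M:=y$. Once $y_t$ is known, choose a unit vector $v_t$ orthogonal to $y_1,\dots,y_t$ and $v_1,\dots,v_{t-1}$. Consider the $M$ equations
\[
\ip{v_1}{x}=R/\sqrt M,\qquad\ip{v_i-v_{i-1}}{x}=0\quad(2\le i\le M).
\]
The odd-numbered ones define $\Omega_1$ and the even-numbered ones define $\Omega_2$. Within each set the normals are orthogonal, and $y_t$ satisfies all equations with index greater than $t$. Its projection thus depends only on $v_1,\dots,v_t$, so the construction is consistent. The solution $RM^{-1/2}\sum_iv_i$ has norm $R$. With $\lambda_0:=R/\sqrt M$ and $\lambda_i:=\ip{v_i}{y}$, we have $\lambda_M=0$ and
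\[
p(y)\ge\frac14\sum_{i=1}^M(\lambda_i-\lambda_{i-1})^2\ge\frac{R^2}{4M^2}.\qedhere
\]
\end{proof}

\begin{remark}
Assumption~\ref{ass} does not follow from the hypotheses of \cite[Theorem 3.5]{DGR}, but some quantitative condition of this kind is needed to beat $1/k^2$. Let $\vartheta$ be a convex quadratic with $\min\vartheta=0$ and $\nabla^2\vartheta\preceq I$. Take $\Omega_1$ as in Theorem~\ref{thm:low1} and $T_1(x)=x-h(x)e_1$, where $h:=\sqrt{2\vartheta+\varepsilon^2}-2\varepsilon$. This $h$ is smooth, convex and $1$-Lipschitz. On $\{h>0\}$,
\[
0\preceq\nabla^2p=\nabla h\nabla h^T+h\nabla^2h\preceq\nabla^2\vartheta.
\]
Hence the hypotheses of \cite[Theorem 3.5]{DGR} hold with constants independent of $\varepsilon$. An evaluation reveals only $\vartheta$ and $\nabla\vartheta$. By \cite{Nem}, in sufficiently high dimension one can choose $\vartheta$, with a minimizer within $R$ of the origin, so that $\vartheta\gtrsim R^2/k^2$ at the output of a given method with $k$ evaluations. If $\varepsilon$ is a small multiple of $R/k$, then $p\gtrsim R^2/k^2$ there as well.
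\end{remark}

\section{Conclusion}\label{sec:concl}

For translation-type problems with smooth data and a convex proximity function, reaching $p\le\varepsilon$ takes of the order of $\varepsilon^{-1/4}$ evaluations of the translations and $\varepsilon^{-1/2}$ sweeps of Bregman projections. Both orders are optimal for deterministic methods in high dimension, and one norm convergent algorithm attains them together. Under quadratic growth the same algorithm needs only $O(\log\log(1/\varepsilon))$ evaluations.

The gain over fast gradient methods concerns evaluations. It matters when computing the translations and their Jacobians is more expensive than projecting and multiplying by a stored Jacobian. We have not optimized the absolute constants or tested the algorithm numerically. It remains open whether $\Lambda$ can be estimated during the run, whether the initial cost $(L/\mu)^{3/2}$ in Theorem~\ref{thm:main}(c) can be removed, and whether the same rates hold for operators that are not of translation type.

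\end{document}
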